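# How Much Can a Confounded Dataset Shrink a Valid Confidence Interval for the Average Treatment Effect?

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2025) combine a small unconfounded observational dataset with a large, possibly confounded one to shorten confidence intervals (CIs) for the average treatment effect (ATE). Their gain is a constant factor, and no more is possible when the small dataset is a randomized trial. We show that, when it is observational, the gain can be a power of the sample size, with no loss of coverage. With $n$ patients in $k$ covariate strata, the small dataset alone requires length about $n^{-1/2}+k/n$. We construct a prediction-powered CI that is valid in finite samples under arbitrary confounding of the large dataset. Its length is of order $n^{-1/2}+k^{3/4}/n$ whenever that dataset happens to have the right conditional effects. We prove that this rate is optimal, and we determine the optimal length for every sufficiently diffuse covariate distribution and every level of confounding. Finally, we obtain sharp rates when the datasets instead happen to share their outcome regressions or their propensity score.

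## 1 Introduction

Wang et al. (2025) estimate the ATE from an unconfounded dataset $\mathcal D^1$ of size $n$ and a possibly confounded dataset $\mathcal D^2$ of size $N\gg n$. They learn the conditional average treatment effect (CATE) on $\mathcal D^2$ and correct its average by a *rectifier* computed on $\mathcal D^1$. Their theorem assumes that $\mathcal D^1$ estimates its nuisance functions fast enough to give a root-$n$ CI by itself. We ask: *can an untrusted dataset supply a short valid CI when the trusted dataset cannot?*

**Motivating example:** A specialist hospital records all confounders, but these are diagnosis codes whose combinations form many strata. In many strata, the hospital has no treated patient or no control. A national registry covers these strata, but its treatment decisions may be confounded. One would like to fill the gaps from the registry without assuming that it is right.

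**Our answer:** We require coverage for every distribution of $\mathcal D^2$ and evaluate length when $\mathcal D^2$ happens to agree with $\mathcal D^1$ in some respect. For $k$ strata and large $N$, the optimal length is $n^{-1/2}$ plus the following term, truncated at one.

| What $\mathcal D^2$ happens to get right | Additional length | CIs shrink to a point |
|---|---|---|
| covariate distribution only | $k/n^{1+o(1)}$ | if $k=o(n)$; not if $k\ge n^{1+\varepsilon}$ |
| CATE | $k^{3/4}/n$ | iff $k=o(n^{4/3})$ |
| both outcome regressions | $k^{1/4}/\sqrt n$, for $k\ge n^{1+\varepsilon}$ | iff $k=o(n^2)$ |
| propensity score | $\sqrt k/n$ | iff $k=o(n^2)$ |

The last three rates are sharp up to constants.

***Why do naïve approaches fail?*** Filling the gaps from $\mathcal D^2$ creates a bias of unknown size. Estimating this bias from $\mathcal D^1$ is as hard as estimating the ATE. However, *certifying that the bias is small* is easier than estimating it.

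**Intuition behind the exponent:** The squared CATE difference in a stratum can be estimated without bias from two treated patients and two controls. Suppose each of $k$ strata has expected count $\lambda\ll1$. Then about $k\lambda^4$ of them contain such a quadruple. Checking becomes impossible at $\lambda\approx k^{-1/4}$, where these strata have total probability $k^{3/4}/n$.

Our **main contributions** are as follows. (1) We construct a finite-sample valid CI that adapts to the covariate distribution and to the confounding. For $k=o(n^{2/3})$ and accurate $\mathcal D^2$, it has the efficient width. (2) We prove matching lower bounds. (3) We extend the analysis to the other two forms of agreement.

## 2 Related Work

**CIs from multiple datasets:** Prediction-powered inference (Angelopoulos et al., 2023) was adapted to ATE intervals by Wang et al. (2025); see also Jung & Yang (2026). These methods reduce the asymptotic variance. Chen, Zhang & Ye (2021) show that data of unknown bias cannot improve the rate of a trial's CI, and Meng & Li (2026) obtain the same conclusion for several sources. You, Yi & Cao (2026) find sharp constants for Gaussian confidence balls. These impossibility results do not cover our setting, in which the trusted data provide no unbiased estimator.

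**ATE estimation with many strata:** Unconfoundedness alone does not permit uniformly consistent estimation (Robins & Ritov, 1997). With $k$ strata, the minimax error from one dataset is $n^{-1/2}+k/(n\log n)$. The lower bound is due to Zeng et al. (2024) and the matching upper bound to Tan & Syrgkanis (2026). Zeng et al. also attain $n^{-1/2}+\sqrt k/n$ under effect homogeneity. Our lower bound implies that a valid CI cannot attain this rate when homogeneity is true but not assumed.

**Testing and adaptive confidence sets:** Our length criterion follows Cai & Low (2004). Setting a radius by estimating a squared error follows Robins & van der Vaart (2006), and Liu, Mukherjee & Robins (2020) use higher-order statistics to detect bias in ATE intervals.

The closest technical work is that of Canonne et al. (2018) on testing conditional independence. Statistics based on four observations per stratum, and priors that match three moments through finite differences, come from that paper. A testing lower bound needs only large *absolute* conditional effects. We need a large *average* effect, at an amplitude that can be tuned in each stratum. Lemma A.1 provides this by also exploiting that inverse propensities are not polynomials, as Zeng et al. do.

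## 3 Problem Setup

**Setting:** For $d\in\{1,2\}$, the dataset $\mathcal D^d$ consists of i.i.d. copies of $(X,A,Y)\sim P^d$. Here $X$ lies in a countable set $\mathcal X$, $A\in\{0,1\}$ and $Y\in[0,1]$. The datasets are independent, with sizes $N\ge n\ge4$. By "$k$ strata" we mean $|\mathcal X|=k$. Write
$$\pi^d(x)=P^d(A=1\mid X=x),\qquad \mu^d_a(x)=\mathbb E^d[Y\mid X=x,A=a],\qquad \tau_d=\mu_1^d-\mu_0^d .$$

**Assumption 3.1.** (i) Both datasets have the same unknown covariate distribution $p$. (ii) $\eta\le\pi^d\le1-\eta$ for a known $\eta\in(0,1/2)$. (iii) Consistency and unconfoundedness hold in $\mathcal D^1$.

This is the model of Wang et al. with discrete covariates, bounded outcomes and strict overlap. We impose no rate conditions.

**Target estimand:** The ATE is $\tau=\sum_xp_x\tau_1(x)$. The pointwise rectifier is $\Delta_x=\tau_1(x)-\tau_2(x)$, and we measure confounding by
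$$\delta(P)^2=\sum_xp_x\Delta_x^2 .$$

**Criterion:** Fix $\alpha\in(0,1/2)$. An interval $\mathcal C$ is *valid* if it covers $\tau$ with probability at least $1-\alpha$ for every $P=(P^1,P^2)$ in the model. Define
$$L(p,\delta)=\inf_{\mathcal C\text{ valid}}\ \sup\{\mathbb E_P|\mathcal C|:\ P_X=p,\ \delta(P)\le\delta\}.$$
For $k$ strata, $L_k(\delta)$ is defined likewise, with the supremum also over $p$. The bound $\delta$ restricts only where length is evaluated. Coverage is required everywhere.

**Notation:** Let $\sigma_a^2(x)=\operatorname{Var}^1(Y\mid X=x,A=a)$, and set
$$\lambda_x=1\wedge np_x,\qquad w=\frac1n\sum_x\lambda_x,\qquad V=\sum_xp_x\Big\{\frac{\sigma_1^2(x)}{\pi^1(x)}+\frac{\sigma_0^2(x)}{1-\pi^1(x)}\Big\}.$$
For $k$ strata, $w\le1\wedge k/n$. The quantity $V$ is the efficiency bound when $p$ is known (cf. Hahn, 1998). It is also the variance of the rectifier of Wang et al. when all nuisance functions are exact and $\tau_2=\tau_1$.

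For $\mathcal A\subseteq\mathcal X$, let
$$\Phi(p;\mathcal A)=\inf_{S\subseteq\mathcal A\text{ finite}}\Big\{\frac{|S|^{3/4}}n+p(\mathcal A\setminus S)\Big\},\qquad \Phi(p)=\Phi(p;\mathcal X).$$
Constants, including those in $\lesssim$ and $\asymp$, depend only on $\alpha,\eta$ and the parameters $\gamma,\varepsilon$ below. Lower bounds hold for $n$ larger than such a constant.

## 4 Our Method and Its Optimality

**Overview:** We Ⓐ compute a measure of fit on $\mathcal D^2$, Ⓑ rectify it where $\mathcal D^1$ contains both arms, Ⓒ bound the unrectified part, and Ⓓ form the CI. Fix $\gamma\in(0,\alpha)$ and sufficiently large constants $C_0,C_1$. Let $n_{ax}$ and $N_{ax}$ count the patients in arm $a$ and stratum $x$ of $\mathcal D^1$ and $\mathcal D^2$.

**Step Ⓐ: Measure of fit.** Let $\hat p$ be the empirical covariate distribution of $\mathcal D^2$, and let $\hat\tau_d(x)$ be the difference of arm means in stratum $x$ of $\mathcal D^d$. With $\ell=C_0\log N$, put
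$$G=\{x: N\hat p_x\ge\ell,\ N_{0x}\ge2,\ N_{1x}\ge2\}.$$
Choose $\hat S\subseteq G$ to minimize $F(S)=|S|^{3/4}/n+\hat p(S^c)$, which only requires sorting $\hat p$. The measure of fit is $\sum_{x\in\hat S}\hat p_x\hat\tau_2(x)$.

**Step Ⓑ: Rectifier.** Let $O=\{x\in\hat S:n_{0x},n_{1x}\ge1\}$, and set
$$\hat\tau=\sum_{x\in\hat S}\hat p_x\hat\tau_2(x)+\sum_{x\in O}\hat p_x\{\hat\tau_1(x)-\hat\tau_2(x)\},\qquad \hat s^2=\sum_{x\in O}\sum_a\frac{\hat p_x^2\hat\sigma_{ax}^2}{n_{ax}} .$$
Here $\hat\sigma^2_{ax}$ is the unbiased sample variance in $\mathcal D^1$, or $1/4$ if $n_{ax}=1$. The unrectified bias is $M=\sum_{x\in\hat S\setminus O}\hat p_x\Delta_x$.

**Step Ⓒ: Certificate.** Let $Y^d_{ax,j}$ be the $j$-th outcome in arm $a$ and stratum $x$ of $\mathcal D^d$, and let $R_{ax,j}=Y^1_{ax,j}-Y^2_{ax,j}$. For $x\in\hat S$, define
$$H_x=\mathbf 1\{n_{0x},n_{1x}\ge2\}\,(R_{1x,1}-R_{0x,1})(R_{1x,2}-R_{0x,2}).$$
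With $\hat\lambda_x=1\wedge n\hat p_x$ and $\Lambda=\sum_{x\in\hat S}\hat\lambda_x$, put
$$\omega_x=\frac1{|\hat S|}+\frac{\hat\lambda_x}\Lambda,\qquad Q=\sum_{x\in\hat S}\frac{H_x}{\hat\lambda_x^2\,\omega_x}.$$
Although $Q$ and $M$ involve disjoint sets of strata, $Q$ controls $M$.

**Lemma 4.1.** *For every $P$, with probability at least $1-3\gamma/10$,*
$$|M|\lesssim\big(\sqrt{Q_+}+|\hat S|^{3/4}\big)/n .$$

*Proof.* See Appendix A.1.

**Step Ⓓ: Constructing the CI.** Let $z$ be the $1-(\alpha-\gamma)/2$ normal quantile. We report
$$\mathcal C=[-1,1]\cap\Big[\hat\tau\pm\Big\{z\hat s+C_1\Big(\frac{\sqrt{Q_+}}n+F(\hat S)+n^{-3/4}+N^{-1/2}\Big)\Big\}\Big].$$
The construction does not use $k$, $p$ or $\delta(P)$. Let $\Phi_N(p)$ denote $\Phi(p)$ with $S$ restricted to subsets of $\{x:p_x\ge2\ell/N\}$.

**Theorem 4.2 (Validity and length).** *The interval $\mathcal C$ is valid. For every $P$,*
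$$\mathbb E|\mathcal C|\le2z\sqrt{V/n}+C\big\{\Phi_N(p)+\min(\delta(P)\sqrt w,\,w)+n^{-3/4}+N^{-1/2}\big\}.$$

*Proof.* See Appendix A.2.

***Can any valid CI do better?*** The next theorem applies to each covariate distribution separately, even if that distribution is known.

**Theorem 4.3 (Lower bound).** *Fix $\varepsilon>0$. Let $\mathcal A=\{x:p_x\le n^{-1-\varepsilon}\}$ and $\mathcal A'=\{x:p_x\le N^{-1-\varepsilon}\}$. For all $p$, $N\ge n$ and $\delta\ge0$,*
$$L(p,\delta)\gtrsim n^{-1/2}+\Phi(p;\mathcal A)+\min\big\{\delta\sqrt{p(\mathcal A)},\,p(\mathcal A)\big\}+p(\mathcal A').$$

*Proof.* See Appendix A.4.

**Corollary 4.4 (Sharp rates).** *The interval $\mathcal C$ attains each of the following rates.*

*(i) With $k$ strata, $N/\log N\ge nk^{1/4}$ and $\delta\le k^{1/4}/\sqrt n$,*
$$L_k(\delta)\asymp1\wedge\Big(\frac1{\sqrt n}+\frac{k^{3/4}}n\Big).$$

*(ii) Let $N/\log N\ge n^{4/3}$. If $\max_xp_x\le n^{-1-\varepsilon}$, then for all $\delta\le1$,*
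$$L(p,\delta)\asymp n^{-1/2}+\Phi(p)+\delta .$$
*Moreover, $L(p,0)\asymp\Phi(p)$ for every $p$ with $\Phi(p)\ge n^{-1/4+\varepsilon}$.*

*Proof.* See Appendix A.5.

The theorems have four further implications.

1. **Efficient width.** Suppose $k=o(n^{2/3})$, $\delta(P)=o(k^{-1/2})$ and $N/\log N\ge nk^{1/4}$. Letting $\gamma\to0$ slowly gives $\mathbb E|\mathcal C|\le2z_{1-\alpha/2}\sqrt{V/n}+o(n^{-1/2})$. This is the ideal width of the CI of Wang et al. For $k\gg n^{2/3}$, no valid CI has root-$n$ length throughout $\{\delta(P)=0\}$.
2. **Covariates alone do not suffice.** Give $k-1$ strata mass $n^{-1-\varepsilon}\wedge k^{-1}$. For $k\ge2$, Theorem 4.3 yields $L_k(1)\gtrsim1\wedge k/n^{1+\varepsilon}$. A CI that ignores the treatments and outcomes in $\mathcal D^2$ has this worst-case length even at $\delta=0$, since replacing $P^2$ by $P^1$ leaves its distribution unchanged. Conversely, if $N/\log N\ge n$, our CI always has length $O(n^{-1/2}+k/n)$.
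3. **The size of $\mathcal D^2$ is nearly necessary.** The same choice with $N$ in place of $n$ gives $L_k(0)\gtrsim1\wedge k/N^{1+\varepsilon}$. For $n^{2/3}\le k\ll n^{4/3}$, the rate in (i) therefore requires $N^{1+\varepsilon}\gtrsim nk^{1/4}$.
4. **The gain is specific to observational $\mathcal D^1$.** If $\pi^1$ is known, inverse-propensity weighting already gives length $O(n^{-1/2})$. The first term of Theorem 4.3 is proved with $\pi^1\equiv1/2$, so this rate cannot be improved.

## 5 Extension to Other Forms of Agreement

**Outcome regressions:** The CATE is only one summary of $\mathcal D^2$. If the datasets also agree in baseline risk, each arm can be checked with a pair of patients. Redefine
$$\delta(P)^2=\sum_{x,a}p_x\{\mu^1_a(x)-\mu^2_a(x)\}^2 .$$
Replace $|S|$ by $\sum_{x\in S}\lambda_x^{2/3}$ in $\Phi$ and $\Phi_N$, and by $\sum_{x\in S}\hat\lambda_x^{2/3}$ in $F$. In Step Ⓒ, use
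$$H_x=\sum_a\mathbf 1\{n_{ax}\ge2\}R_{ax,1}R_{ax,2},\qquad \omega_x=\frac{\hat\lambda_x^{2/3}}{\sum_{x'\in\hat S}\hat\lambda_{x'}^{2/3}}+\frac{\hat\lambda_x}\Lambda,\qquad Q=\sum_{x\in\hat S}\frac{H_x}{\omega_x}.$$
The power $2/3$ is familiar from identity testing (Valiant & Valiant, 2017).

**Theorem 5.1.** *With these changes, Theorems 4.2 and 4.3 hold as stated. In particular, if $k\ge n^{1+\varepsilon}$ and $N/\log N\ge\sqrt n\,k^{3/4}$, then*
$$L_k(\delta)\asymp1\wedge\big(k^{1/4}/\sqrt n+\delta\big).$$

*Proof.* Appendices A.1–A.5 treat both versions together.

**Treatment guidelines:** Suppose instead that the two hospitals happen to treat similarly. Let
$$\delta_\pi^2=\sum_xp_x\{\pi^1(x)-\pi^2(x)\}^2 .$$

**Theorem 5.2.** *With $k$ strata, there is a valid CI that uses no outcomes from $\mathcal D^2$ and satisfies*
$$\mathbb E|\mathcal C|\lesssim n^{-1/2}+\sqrt k/n+k/N+\delta_\pi^2 .$$
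*If $N\ge n\sqrt k$, the optimal worst-case length of a valid CI over $\{\delta_\pi=0\}$ is of order $1\wedge(n^{-1/2}+\sqrt k/n)$.*

*Proof.* See Appendix A.6. We combine the second-order estimator of Robins et al. (2008) with an estimate of its remainder.

## 6 Examples

We evaluate the rates analytically, taking $N\ge n^2$.

**Equally likely strata:** Let $k=n^{6/5}$. Without agreement, every valid CI has worst-case length of constant order. The optimal length is of order $n^{-1/10}$ if the CATEs agree, $n^{-1/5}$ if the outcome regressions agree, and $n^{-2/5}$ if the propensity scores agree.

**Heavy-tailed codes:** Let $p_x\propto x^{-1-s}$ for $x\in\mathbb N$, with $s>0$ fixed. The trade-off in $\Phi$ is $j^{3/4}/n+j^{-s}$, which is minimized at $j\asymp n^{4/(3+4s)}$. For small $\varepsilon$, only $o(j)$ strata lie outside $\mathcal A$. Hence Theorems 4.2 and 4.3 match, with constants depending on $s$:
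$$L(p,0)\asymp n^{-\min\{1/2,\ 4s/(3+4s)\}}.$$
Without agreement, the same theorems give the exponent $\min\{1/2,\,s/(1+s)\}$. Agreement of the CATEs thus moves the root-$n$ threshold from $s=1$ to $s=3/4$.

⇒ ***Takeaway:*** *An untrusted dataset can change the rate of a valid CI, and can determine whether it shrinks at all.*

## 7 Discussion

**Relevance:** When the trusted dataset is observational and sparse, a confounded dataset can reduce the allowance for bias, which is then the dominant part of a valid CI. Agreement between the datasets never has to be assumed. For $k\ge n^{1+\varepsilon}$, reducing $\mathcal D^2$ to its CATE can lose a polynomial factor.

**Limitations & future work:** We treat discrete covariates and bounded outcomes. The constants $C_0,C_1$ are not optimized, and we report no simulations. The required size of $\mathcal D^2$ is determined only up to a factor $N^\varepsilon$. For $k\le n$, the term involving $\delta$ is determined only up to a factor $n^\varepsilon$.

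## Appendix A: Proofs

Let $m=4$ for the method of Section 4 and $m=2$ for that of Theorem 5.1. Put $d_x^2=\Delta_x^2$ if $m=4$, and $d_x^2=\sum_a\{\mu_a^1(x)-\mu_a^2(x)\}^2$ if $m=2$. In both cases, $|\Delta_x|\le\sqrt2\,d_x$ and $\delta(P)^2=\sum_xp_xd_x^2$.

With $b_x=\hat\lambda_x^{(4-m)/3}$ and $B=\sum_{\hat S}b_x$, both methods have
$$\omega_x=\frac{b_x}B+\frac{\hat\lambda_x}\Lambda,\qquad Q=\sum_{\hat S}\frac{\hat\lambda_x^{2-m}H_x}{\omega_x},\qquad F(\hat S)=\frac{B^{3/4}}n+\hat p(\hat S^c).$$
The size of $S$ in $\Phi$ is $B_p(S)=\sum_S\lambda_x^{(4-m)/3}$.

For a binomial variable $Z$, we use the standard bounds
$$\mathbb E\frac1{Z+1}\le\frac1{\mathbb EZ},\qquad \mathbb E[Z^{-j};Z\ge1]\lesssim1\wedge(\mathbb EZ)^{-j}\quad(j=1,2,3).\tag{1}$$

### A.1 Proof of Lemma 4.1

Let $\mathcal F_2$ be generated by the covariates and treatments of $\mathcal D^2$, and $\mathcal F$ by those of both datasets.

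**(1) A good event.** Let $E\in\mathcal F_2$ be the event on which:

- every $x$ with $Np_x\ge\ell/2$ has $p_x/2\le\hat p_x\le2p_x$ and $N_{ax}\ge\eta Np_x/2$ for both $a$;
- every other $x$ has $N\hat p_x<\ell$.

There are at most $2N/\ell$ strata of the first kind. By Chernoff's bound, each fails with probability at most $4e^{-c\ell}$. For the second kind, put $r_x=Np_x/\ell<1/2$. The failure probability is at most $(r_xe^{1-r_x})^\ell\le er_x(0.83)^{\ell-1}$, and $\sum_xr_x\le N/\ell$.

For large $C_0$, we therefore have $\mathbb P(E^c)\le\gamma/(10N)$ and $\eta\ell/4\ge2$. On $E$,
$$\{x:p_x\ge2\ell/N\}\subseteq G,\qquad \hat p_x\asymp p_x\ \text{ and }\ \hat\lambda_x\asymp\lambda_x\quad(x\in G).\tag{2}$$
We now condition on $\mathcal F_2$ and work on $E$. If $\hat S$ is empty, then $M=Q=0$. Otherwise, let $T=\sum_{\hat S}\hat\lambda_x^2d_x^2/\omega_x$.

**(2) The unrectified bias.** A stratum lacks an arm in $\mathcal D^1$ with probability at most $2e^{-\eta np_x}$. Also, $np_xe^{-\eta np_x}\lesssim\lambda_x$ and $\sum_{\hat S}\omega_x=2$. By Cauchy–Schwarz,
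$$\mathbb E[|M|\mid\mathcal F_2]\lesssim\frac1n\sum_{\hat S}\hat\lambda_xd_x\le\frac{\sqrt{2T}}n.\tag{3}$$

**(3) Moments of the certificate.** Given $\mathcal F$, the $H_x$ are independent and bounded. Their conditional means are
$$\mathbf 1\{n_{0x},n_{1x}\ge2\}\Delta_x^2\quad(m=4),\qquad \sum_a\mathbf 1\{n_{ax}\ge2\}\{\mu_a^1(x)-\mu_a^2(x)\}^2\quad(m=2).$$

Each indicator has probability $\asymp\lambda_x^m$. The upper bound is a union bound over $m$-tuples of patients. For the lower bound, take $m$ disjoint blocks of $\lfloor n/4\rfloor$ patients. Each block contains a patient from stratum $x$ and a prescribed arm with probability $\gtrsim\lambda_x$.

Increasing functions of disjoint sets of multinomial counts have nonpositive covariance (Joag-Dev & Proschan, 1983). This applies to our indicators, which enter $\mathbb E[Q\mid\mathcal F]$ with nonnegative coefficients. The law of total variance gives
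$$\mathbb E[Q\mid\mathcal F_2]\asymp T,\qquad \operatorname{Var}(Q\mid\mathcal F_2)\lesssim\sum_{\hat S}\frac{\hat\lambda_x^{4-m}}{\omega_x^2}\le\sum_{\hat S}b_x^3\,\frac{B^2}{b_x^2}=B^3.\tag{4}$$

By Chebyshev's inequality, $T\lesssim Q_++B^{3/2}$ except with probability $\gamma/10$. By (3) and Markov's inequality, $|M|\lesssim\sqrt T/n$ except with probability $\gamma/10$. Adding $\mathbb P(E^c)$ shows that $|M|\lesssim(\sqrt{Q_+}+B^{3/4})/n$ with probability at least $1-3\gamma/10$. ∎

### A.2 Proof of Theorem 4.2

**(1) Decomposition.** We have
$$\hat\tau-\tau=W_1+W_2+W_3-M-\sum_{x\notin\hat S}\hat p_x\tau_1(x),$$
where
$$W_1=\sum_O\hat p_x(\hat\tau_1-\tau_1)(x),\quad W_2=\sum_{\hat S\setminus O}\hat p_x(\hat\tau_2-\tau_2)(x),\quad W_3=\sum_x(\hat p_x-p_x)\tau_1(x).$$
The sum over $x\notin\hat S$ is at most $\hat p(\hat S^c)$ in absolute value, and $\mathbb EW_3^2\le1/N$. On $E$,
$$\mathbb E[W_2^2\mid\mathcal F]\le\sum_{\hat S}\sum_a\hat p_x^2/N_{ax}\lesssim1/N.$$
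Thus $|W_2|+|W_3|\lesssim N^{-1/2}$ on $E$, except with probability $2\gamma/10$.

**(2) The leading term.** Given $\mathcal F$, $W_1=\sum_ic_i(Y_i-\mathbb E[Y_i\mid\mathcal F])$ has independent summands, with $|c_i|=\hat p_x/n_{ax}$. Let $s^2$ be its conditional variance, and let
$$\kappa^4=\sum_ic_i^4=\sum_O\sum_a\hat p_x^4/n_{ax}^3 .$$
If $s>20\kappa/\gamma$, the Berry–Esseen error is at most $\max_i|c_i|/s\le\gamma/20$. Otherwise, Chebyshev's inequality gives $|W_1|\le C\kappa$ except with probability $\gamma/10$. In both cases,
$$\mathbb P(|W_1|>zs+C\kappa\mid\mathcal F)\le\alpha-\gamma+\gamma/10 .$$

Next, $\mathbb E[\hat s^2\mid\mathcal F]\ge s^2$. A sample variance of $j$ bounded observations has variance $O(1/j)$, so $\operatorname{Var}(\hat s^2\mid\mathcal F)\lesssim\kappa^4$. Hence $s\le\hat s+C\kappa$ except with probability $\gamma/10$.

On $E$, (1) gives $\mathbb E[\kappa^4\mid\mathcal F_2]\lesssim\sum_xp_x^4/(np_x)^3\le n^{-3}$. Hence $\kappa\lesssim n^{-3/4}$ except with probability $\gamma/10$.

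Together with Lemma 4.1, whose exceptional event includes $E^c$, the failure probabilities sum to at most $\alpha-\gamma+8\gamma/10<\alpha$. This proves validity for large $C_1$.

**(3) Length.** Since $|\mathcal C|\le2$, the event $E^c$ contributes $O(1/N)$. Let $S_0$ attain $\Phi_N(p)$. By (2),
$$\mathbb E[F(\hat S);E]\le\mathbb E[F(S_0);E]\lesssim\Phi_N(p).$$
On $E$, (4) gives $\mathbb E[\sqrt{Q_+}\mid\mathcal F_2]\lesssim\sqrt T+B^{3/4}$. Here $B^{3/4}\le nF(\hat S)$, and
$$T\le\Lambda\sum_{\hat S}\hat\lambda_xd_x^2\lesssim n^2w\min\{\delta(P)^2,w\}.$$

It remains to bound $\hat s$. For $j\ge1$,
$$\mathbb E[\hat\sigma_{ax}^2\mid n_{ax}=j]/j\le\sigma_a^2(x)/(j+1)+j^{-2}.$$
We extend the sum defining $\hat s^2$ to all pairs $(a,x)$ with $n_{ax}\ge1$. Independence of the datasets, the bound $\mathbb E\hat p_x^2\le p_x^2+p_x/N$, and (1) then yield
$$\mathbb E\hat s^2\le\frac Vn+\frac C{n^2}\sum_x\lambda_x^2+\frac CN .$$
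Finally, monotonicity of $\ell_q$ norms gives
$$\Big(\sum_x\lambda_x^2\Big)^{1/2}\le\Big(\sum_{S_0}\lambda_x^{4/3}\Big)^{3/4}+np(S_0^c)\le n\Phi_N(p).$$
Jensen's inequality completes the proof. ∎

### A.3 Supporting lemmas for the lower bounds

We use binary outcomes. Put $\tilde A=2A-1$ and $\tilde Y=2Y-1$, and describe a stratum by $\theta=(u,y,v)\in[-1/8,1/8]^3$ through
$$\mathbb P_\theta(\tilde A=i,\tilde Y=j)=(1+iu+jy+ijv)/4\ \ge\ 1/8 .$$
The propensity score is $(1+u)/2$, and $\mathbb E_\theta[\tilde Y\mid\tilde A=i]=(y+iv)/(1+iu)$. Hence the CATE is
$$\tau(\theta)=\frac{v-uy}{1-u^2}.$$
Overlap holds if $|u|\le h:=\min(1/8,1-2\eta)$.

For a prior $\nu$, let $P_{\nu,j}=\int\mathbb P_\theta^{\otimes j}\,d\nu(\theta)$. Let $\mathsf H$ denote Hellinger distance. The next lemma moves the mean effect by order $t$ at a cost of only $t^4$ in $\mathsf H^2$.

**Lemma A.1.** *Fix $J\ge4$. There are $t_0,\beta,C>0$, depending only on $J$ and $\eta$, and priors $\nu^m_t$ for $m\in\{2,4\}$ and $|t|\le t_0$, supported on $\{|u|\le h\}$, such that:*

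*(a) $\tau(\theta)=0$ almost surely under $\nu_0^4$. Under $\nu_t^2$, both outcome means are within $C|t|$ of $1/2$.*

*(b) The mean of $\tau(\theta)$ under $\nu_t^m$ is $\beta t$.*

*(c) $\mathsf H^2(P_{\nu_t^m,j},P_{\nu_0^m,j})\le Ct^4\,\mathbf 1\{j\ge m\}$ for $j\le J$.*

*(d) $P_{\nu^2_t,j}=P_{\nu^2_{-t},j}$ for $j\le J$.*

*Proof.* Take an even $K\ge J+3$ and $l\sim\operatorname{Bin}(K,1/2)$. Set $u=h(2l-K)/K$ and $\zeta=(-1)^l$. Then $\mathbb E[\zeta g(u)]$ is $2^{-K}$ times a $K$-th finite difference of $g$. It vanishes for polynomials of degree below $K$. Since $1/(1-u^2)$ has a positive $K$-th derivative on $(-1,1)$,
$$\beta:=\mathbb E[\zeta/(1-u^2)]>0 .$$

Every probability under $\mathbb P_\theta^{\otimes j}$ is a polynomial of degree $j$ in $\theta$ and is at least $8^{-j}$. For (c), it thus suffices to show two facts: moments of degree at most $J$ change by $O(t^2)$, and moments of degree below $m$ do not change.

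*Case $m=2$.* Let $\theta=(u,0,t\zeta)$. For $i+r\le J$, the moment $\mathbb E[u^iv^r]$ is zero for odd $r$ and equals $t^r\mathbb Eu^i$ for even $r$. This gives (c) and (d). Claims (a) and (b) follow from the formulas for the outcome means and for $\tau(\theta)$.

*Case $m=4$.* Start with $y$ uniform on $\{-1/8,0,1/8\}$ and independent of $l$. Put
$$e_0=\mathbb E[u^2y^2],\qquad \xi=\frac{t^2}{e_0},\qquad \rho=\frac{e_0\,\xi}{(1-\xi)\operatorname{Var}(u^2)\operatorname{Var}(y^2)} .$$
Reweight the law of $(l,y)$ by the density $1+\rho(u^2-\mathbb Eu^2)(y^2-\mathbb Ey^2)$, and set
$$v=(1-\xi)uy+t\zeta .$$
For small $t_0$, the density is positive and $|v|\le1/8$. Write $\mathbb E_t$ for the new expectation. The reweighting preserves both marginals and the separate sign symmetries of $u$ and $y$. It also gives $\mathbb E_t[u^2y^2]=e_0/(1-\xi)$.

Expand $v^r$ in a monomial of degree at most $J$. Terms with an odd power of $\zeta$ have mean zero, because the remaining factor, including the density, has degree at most $J+2<K$ in $u$. Therefore
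$$\mathbb E_t[u^iy^jv^r]=\sum_{q\text{ even}}\binom rq t^q(1-\xi)^{r-q}\,\mathbb E_t[u^{i+r-q}y^{j+r-q}].$$
Since $\xi,\rho=O(t^2)$, this differs from its value at $t=0$ by $O(t^2)$.

By symmetry, the moment vanishes unless $i,j,r$ have the same parity. The only nonconstant monomials of degree at most three that remain are $u^2$, $y^2$, $uyv$ and $v^2$. The first two have unchanged means, and
$$\mathbb E_t[uyv]=e_0,\qquad \mathbb E_t[v^2]=(1-\xi)e_0+t^2=e_0 .$$
This proves (c).

Finally, $\tau(\theta)=(t\zeta-\xi uy)/(1-u^2)$. This vanishes at $t=0$. Its mean is $\beta t$, because the law of $l$ is preserved and the second term is odd in $y$. ∎

We also need the usual two-prior argument.

**Lemma A.2.** *Let $c_\alpha=1-2\alpha$. Suppose two priors on the model give data distributions within total variation $c_\alpha/2$. Suppose their means of $\tau$ differ by $g>0$, and both variances of $\tau$ are at most $c_\alpha g^2/128$. Then every valid CI has expected length at least $c_\alpha g/8$ under either prior.*

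*Proof.* Under each prior, Chebyshev's inequality and validity show that the CI contains a point within $g/4$ of that prior's mean with probability at least $1-\alpha-c_\alpha/8$. By the total variation bound, both events hold under either prior with probability at least $c_\alpha/4$. On their intersection, the length is at least $g/2$. ∎

### A.4 Proof of Theorem 4.3

Fix $J\ge\max(4,2/\varepsilon)$. Parameters are drawn independently across strata. Unless stated otherwise, $\theta_x=0$ in every stratum of $\mathcal D^2$, and in every stratum of $\mathcal D^1$ outside $\mathcal A$. We bound the four terms separately.

**(1) The term $n^{-1/2}$.** Compare $\theta_x=0$ with $\theta_x=(0,0,c/\sqrt n)$ in all strata of $\mathcal D^1$. The total variation distance is $O(c)$, so Lemma A.2 applies for small $c$.

We may now assume that the term under consideration exceeds $n^{-1/2}$. All priors below randomize only strata in $\mathcal A$. The variance of $\tau$ is therefore at most $\sum_{\mathcal A}p_x^2\le n^{-1-\varepsilon}$, which meets the condition of Lemma A.2 for large $n$. Also,
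$$\mathbb P(\text{some }x\in\mathcal A\text{ has more than }J\text{ patients in }\mathcal D^1)\le\sum_{\mathcal A}(np_x)^{J+1}\le\frac1n.\tag{5}$$

**(2) The term $\Phi(p;\mathcal A)$.** We first find $t_x\in[0,1]$ such that
$$\sum_{\mathcal A}\lambda_x^mt_x^4\le1,\qquad \sum_{\mathcal A}p_xt_x\ge\tfrac12\Phi(p;\mathcal A).\tag{6}$$
If $\sum_{\mathcal A}\lambda_x^m\le1$, take $t_x=1$. Otherwise, take $t_x=1\wedge\varphi\lambda_x^{(1-m)/3}$, with $\varphi>0$ chosen by continuity to make the first sum equal to one.

In the latter case, the set $S=\{x\in\mathcal A:t_x<1\}$ is finite. Restricting the first sum to $S$ gives $\varphi^4B_p(S)\le1$. Moreover, $\lambda_x^{m-1}t_x^3\le\varphi^3$ for all $x\in\mathcal A$, so $1\le\varphi^3\sum_{\mathcal A}\lambda_xt_x$. Consequently,
$$B_p(S)^{3/4}\le\varphi^{-3}\le n\sum_{\mathcal A}p_xt_x .$$
Since also $p(\mathcal A\setminus S)\le\sum_{\mathcal A}p_xt_x$, (6) follows.

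Now compare $\theta_x\sim\nu_0^m$ with $\theta_x\sim\nu^m_{ct_x}$ on $\mathcal A$. The first prior has $\delta(P)=0$ almost surely. The means of $\tau$ differ by $c\beta\sum_{\mathcal A}p_xt_x\gtrsim\Phi(p;\mathcal A)$.

The covariates have the same law under both priors, and the strata are independent given the covariates. Subadditivity of $\mathsf H^2$, Lemma A.1(c), (5) and Jensen's inequality bound the total variation distance by
$$\frac1n+C\Big(\sum_{\mathcal A}c^4t_x^4\,\mathbb P(n_{0x}+n_{1x}\ge m)\Big)^{1/2}\le\frac1n+Cc^2 .$$
Lemma A.2 applies for small $c$.

**(3) The term involving $\delta$.** Let $t=c\min\{1,\delta/\sqrt{p(\mathcal A)}\}$, and compare $\nu_t^2$ with $\nu_{-t}^2$ on $\mathcal A$. For small $c$, Lemma A.1(a) gives $\delta(P)\le\delta$ under either definition of $\delta(P)$. By Lemma A.1(d) and (5), the total variation distance is at most $1/n$. The means of $\tau$ differ by $2\beta t\,p(\mathcal A)$, so Lemma A.2 gives the claim.

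**(4) The term $p(\mathcal A')$.** Take $P^2=P^1$, so that $\delta(P)=0$. Compare $\nu^2_{t_0}$ with $\nu^2_{-t_0}$ on $\mathcal A'$, with $\theta_x=0$ elsewhere. Apply Lemma A.1(d) to the pooled sample of at most $2N$ patients. The total variation distance is at most $\sum_{\mathcal A'}(2Np_x)^{J+1}\lesssim1/N$. The means of $\tau$ differ by $2\beta t_0\,p(\mathcal A')$, and Lemma A.2 applies again. ∎

**Remark.** The lower bound persists if both datasets must share the law of $(X,Y(0),Y(1))$. This is immediate in part (4). In parts (1)–(3), $\mu_a^1(x)\in[1/4,3/4]$. In $\mathcal D^2$, give the unobserved outcome $Y(a)$ mean $2\mu_a^1(x)-1/2$ among patients with $A\ne a$. Then use the resulting law of potential outcomes in $\mathcal D^1$.

### A.5 Proof of Corollary 4.4 and the rate in Theorem 5.1

**(i)** Taking $S=\{x:p_x\ge2\ell/N\}$ gives
$$\Phi_N(p)\le k^{3/4}/n+2k\ell/N\lesssim k^{3/4}/n.$$
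Also, $\delta\sqrt w\le k^{3/4}/n$ and $V\le1/(2\eta)$. Theorem 4.2 and $|\mathcal C|\le2$ give the upper bound.

For the lower bound, we may assume $k\ge n^{2/3}$. Take $\varepsilon=1/6$, give $k-1$ strata mass $q=n^{-7/6}\wedge k^{-1}$, and give the remaining mass to the last stratum. By concavity of $j\mapsto j^{3/4}$,
$$\Phi(p;\mathcal A)\ge\min\{(k-1)^{3/4}/n,\ (k-1)q\}\gtrsim1\wedge k^{3/4}/n .$$

**(ii)** Since $\Phi(p)\le1$, only sets with $|S|\le n^{4/3}$ matter. Removing from such a set the strata with $p_x<2\ell/N$ costs at most
$$2|S|\ell/N\lesssim|S|n^{-4/3}\le|S|^{3/4}/n.$$
Hence $\Phi_N(p)\lesssim\Phi(p)$.

If $\max_xp_x\le n^{-1-\varepsilon}$, then $\mathcal A=\mathcal X$ and $w=1$, so the two theorems match. For general $p$, at most $n^{1+\varepsilon}$ strata lie outside $\mathcal A$. Thus $\Phi(p)\le\Phi(p;\mathcal A)+n^{-1/4+3\varepsilon/4}$, which gives the last claim.

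**Theorem 5.1.** Hölder's inequality gives $\sum_x\lambda_x^{2/3}\le k^{1/3}n^{2/3}$. Hence $\Phi_N(p)\le k^{1/4}/\sqrt n+2k\ell/N$, which proves the upper bound. For uniform $p$, we have $\mathcal A=\mathcal X$, and concavity gives $\Phi(p)=1\wedge k^{1/4}/\sqrt n$. This proves the lower bound. ∎

### A.6 Proof of Theorem 5.2

**(1) Second-order statistics.** Let $r_n=n^{-1/2}+\sqrt k/n+k/N$. Take two disjoint parts of $\mathcal D^2$, each of size $N'=\lfloor N/2\rfloor$.

From the first part, let $e_1(x)$ be the treated fraction in stratum $x$, clipped to $[\eta,1-\eta]$, or $1/2$ if the stratum is empty. Put $e_0=1-e_1$ and $D=\sum_xp_x\{\pi^1(x)-e_1(x)\}^2$. By (1), $\mathbb ED\lesssim\delta_\pi^2+k/N$. We now condition on this part.

From the stratum counts $N'_x$ of the second part, let $\tilde p_x=(N'_x+1)/(N'+1)$. The binomial identities for $\mathbb E(N_x'+1)^{-1}$ and $\mathbb E\{(N_x'+1)(N_x'+2)\}^{-1}$ give $\mathbb E[p_x/\tilde p_x]\le1$ and $\mathbb E[(p_x/\tilde p_x)^2]\le2$.

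Let $f,g$ be bounded functions of one observation in $\mathcal D^1$, with conditional means $\bar f_x,\bar g_x$ given $X=x$. Define
$$U(f,g)=\frac1{n(n-1)}\sum_{i\ne j}f_i\,g_j\,\frac{\mathbf 1\{X_i=X_j\}}{\tilde p_{X_i}} .$$
Given $\tilde p$, its mean is $\sum_x(p_x^2/\tilde p_x)\bar f_x\bar g_x$. Hoeffding's variance formula bounds its conditional variance by
$$\frac Cn\sum_xp_x(p_x/\tilde p_x)^2+\frac C{n^2}\sum_x(p_x/\tilde p_x)^2,$$
which has expectation $O(r_n^2)$.

To control the conditional mean, write
$$p_x^2/\tilde p_x-p_x=(p_x-\tilde p_x)+(p_x-\tilde p_x)^2/\tilde p_x .$$
The first term, summed against $\bar f_x\bar g_x$, is $O(N^{-1/2}+k/N)$ in $L^1$. The second is nonnegative, and its sum has expectation at most $\sum_x(\mathbb E\tilde p_x-p_x)\lesssim k/N$. Hence
$$\mathbb E\Big|U(f,g)-\sum_xp_x\bar f_x\bar g_x\Big|\lesssim r_n.\tag{7}$$

**(2) The interval.** Let $f^a=\mathbf 1\{A=a\}Y/e_a(X)$ and $g^a=\mathbf 1\{A=a\}/e_a(X)-1$. Set
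$$\hat\psi_a=\frac1n\sum_if_i^a-U(f^a,g^a),\qquad \hat D=U(A-e_1,A-e_1).$$
Since $\bar f^a=\mu_a^1(1+\bar g^a)$, (7) shows that $\hat\psi_a$ is within $O(r_n)$ in $L^1$ of
$$\sum_xp_x\mu_a^1(x)\{1-(\bar g_x^a)^2\}.$$
This differs from $\sum_xp_x\mu_a^1(x)$ by at most $D/\eta^2$. Likewise, $\mathbb E|\hat D-D|\lesssim r_n$. By Markov's inequality,
$$[-1,1]\cap\big[\hat\psi_1-\hat\psi_0\pm(2\hat D_+/\eta^2+Cr_n)\big]$$
is valid for large $C$. Its expected length is $O(r_n+\delta_\pi^2)$.

**(3) Lower bound.** The term $n^{-1/2}$ follows from part (1) of Appendix A.4. We may therefore assume $k\ge C'n$ for a large constant $C'$. Take $p$ uniform and $\theta_x=0$ in $\mathcal D^2$.

In each stratum of $\mathcal D^1$, independently, let $y=0$ and let $v=\pm1/8$ with equal probability. Under the first prior, $u=0$, so $\delta_\pi=0$. Under the second, $u=\pm t$ with equal probability if $v=1/8$, and $u=0$ otherwise. The means of $\tau$ differ by at least $t^2/16$, and both variances are at most $1/k$.

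Put $\chi=t^2/(1-1/64)$. Conditioning on $v$ and using convexity, the chi-squared divergence for a stratum with $j$ patients is at most
$$\tfrac12\{(1+\chi)^j+(1-\chi)^j\}-1 .$$
Its average over $j\sim\operatorname{Bin}(n,1/k)$ is at most $\cosh(n\chi/k)-1\lesssim n^2t^4/k^2$. Summing over strata, the squared Hellinger distance between the data distributions is $O(n^2t^4/k)$.

Choose $t^2=c(1\wedge\sqrt k/n)$ with $c$ small, and then take $C'$ large. Lemma A.2 gives expected length $\gtrsim1\wedge\sqrt k/n$. ∎
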